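# The worst case of the minfill heuristic for BN2O networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact inference in a BN2O network can be organized by triangulating a bipartite graph, and the usual tool for this is the minfill heuristic. We show that minfill can turn an inference problem of linear size into one of exponential size. There are BN2O networks with $n$ nodes, bounded degree and bounded treewidth on which it creates a clique of $\Omega(n)$ nodes, however ties are broken. The same holds for the minimum degree heuristic and, with larger constants, for minfill with any fixed look-ahead. We also determine the treewidth at which minfill begins to fail. For treewidth at most two, every run is within one of the optimal width. For treewidth three some run is, but another can have width $n^{1/2-o(1)}$. For treewidth four, all runs can have width at least $n^{1/4-o(1)}$. Finally, if the smaller level of the network has $k$ nodes, the worst-case width of minfill is $\Theta(k^2)$.

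## 1 Introduction

A BN2O network has two levels of binary variables, and each variable of the bottom level is a noisy-or of its parents in the top level. After the rank-one decomposition [8, 15], inference reduces to triangulating the underlying undirected bipartite graph, called the BROD graph. The cost of inference is then measured by the total table size of the triangulation.

Savicky and Vomlel [15] proved that the BROD graph always admits a triangulation at least as good as any obtained after parent divorcing. To find a triangulation they used minfill [13, 17], which repeatedly eliminates a node that requires the fewest new edges. They saw that it sometimes does badly and proposed three remedies: taking the ordering from the parent divorcing graph, looking several steps ahead, and eliminating the larger level first. Their comparison was experimental. It leaves open how far from the optimum these methods can be, and whether a network that has a small junction tree will receive one.

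The question is not confined to BN2O networks. Algorithms with approximation guarantees exist [1, 9, 11], but minfill and minimum degree remain standard tools for treewidth computations and sparse matrices [5, 10]. The closest lower bounds known to us concern minimum degree. Berman and Schnitger [3] showed that, with unfavorable tie-breaking, it adds $\Omega(n^{\log_3 4})$ edges to a toroidal grid, where $O(n\log n)$ suffice. Cummings, Fahrbach and Fatehpuria [7], in a study of its running time, built graphs with $O(s\log s)$ nodes that force it to create a clique of $s$ nodes. Like them, we use paths whose elimination joins the nodes attached to them. Neither work treats minfill or gives a bound for graphs of constant treewidth.

Section 2 shows how to pass from general graphs to BN2O networks. Section 3 contains the main result. We construct graphs of constant bandwidth on which a clique of linear size is unavoidable for every rule that respects small degree and small fill, even approximately. The corresponding BN2O networks have optimal total table size $O(n)$, while minfill and the three remedies, in the form specified in Section 2, all give $2^{\Omega(n)}$. Up to the constant in the exponent, this is the cost of a single table over all variables. In Section 4 we find the treewidth at which minfill begins to fail, and its worst case in terms of the smaller level. Table 1 summarizes the results.

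**Table 1.** Worst-case width of minfill on BROD graphs with $n$ nodes. The lower bounds in $n$ hold for infinitely many $n$.

| Class of graphs | Best tie-breaking | Worst tie-breaking |
|---|---|---|
| treewidth $\le 2$ | $\le 3$ | $\le 3$ |
| treewidth $\le 3$ | $\le 4$ | $\ge n^{1/2-o(1)}$ |
| treewidth $\le 4$ | $\ge n^{1/4-o(1)}$ | $\ge n^{1/2-o(1)}$ |
| treewidth and degree at most a large constant | $\Theta(n)$ | $\Theta(n)$ |
| smaller level of at most $k$ nodes | $\Theta(k^2)$ | $\Theta(k^2)$ |

## 2 Elimination in BN2O networks

We begin with the graph notions. We write $N(v)$ for the set of neighbors of $v$, and put $N[v]=N(v)\cup\{v\}$ and $\deg(v)=|N(v)|$.

**Definition 1.** The *fill* of a node $v$, denoted $\mathrm{fill}(v)$, is the number of nonadjacent pairs in $N(v)$. A node of fill zero is *simplicial*. To *eliminate* $v$ is to make $N(v)$ complete and delete $v$.

The graph $G/X$ obtained by eliminating a set $X$ does not depend on the order. Two of its nodes are adjacent if and only if they are adjacent in $G$ or both have a neighbor in the same component of the subgraph induced by $X$ [14]. Degree and fill always refer to the current graph.

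**Definition 2.** The *width* of an elimination ordering is the largest degree of a node at the time of its elimination. Its *peak* is the largest fill of a node at that time. The *treewidth* $tw(G)$ is the least width of an ordering of $G$.

The edges added by an ordering turn $G$ into a triangulated graph. Its *total table size* is the sum of $2^{|K|}$ over its maximal cliques $K$. For an ordering of width $w$ on $n$ nodes, this sum lies between $2^{w+1}$ and $n2^{w+1}$.

We use the following standard facts [4]. Taking a minor does not increase treewidth. Gluing two graphs at one node gives the larger of their treewidths. Subdividing or duplicating edges keeps the treewidth at most $\max\{2,tw(G)\}$. A graph with $n$ nodes has at most $n\cdot tw(G)$ edges.

**Definition 3.** A *run* of minfill is an ordering in which every step eliminates a node of minimum fill. More generally, let $\varphi_\ell(G)$ be the least number of edges added by eliminating $\ell$ nodes of $G$ in succession, or all nodes if there are fewer. For integers $C,\ell\ge1$, an ordering is *$(C,\ell)$-greedy* if every step eliminates a node of fill at most $C\varphi_\ell$, computed in the current graph.

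Runs are exactly the $(1,1)$-greedy orderings. Minfill with a look-ahead of at most $\ell$ eliminations is $(1,\ell)$-greedy, whether it executes the first step of the best sequence or the whole sequence. The factor $C$ allows for approximate scores and for random choice among nearly best nodes.

**Definition 4.** A *BN2O graph* is a bipartite graph whose edges are directed from the top level to the bottom level. Its *BROD graph* is the underlying undirected graph.

In most of our networks every bottom node has two parents. Parent divorcing then needs no auxiliary nodes, and its graph is the BROD graph with the two parents of each bottom node joined. The method *minfill-pd* of [15] runs minfill on this graph and uses the resulting ordering for the BROD graph. The method *minfill-pll* eliminates the larger level first. We take it to use minfill within each level.

**Definition 5.** For a graph $H$ and an integer $L\ge1$, let $H^L$ be obtained by replacing each node by a complete *class* of $L$ nodes and joining the classes of adjacent nodes completely. The BN2O graph $B_L(H)$ has the nodes of $H^L$ as its top level. For each edge of $H^L$ it has $L$ bottom nodes whose parents are the ends of that edge.

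**Lemma 1.** *Let every node of $H$ have fill at least two, let $L=C\ell$, and let $G$ be the BROD graph of $B_L(H)$.*

*(a) $tw(G)\le\max\{2,\,L(tw(H)+1)-1\}$.*

*(b) Every $(C,\ell)$-greedy ordering of $G$ has width at least that of some $(C,1)$-greedy ordering of $H$. The same holds for the orderings of minfill-pd and minfill-pll.*

*(c) If $L=1$, the runs on $G$ are exactly the orderings that consist of the bottom nodes, in any order, followed by a run on $H$.*

*Proof.* Eliminating the bottom nodes takes degree two and leaves $H^L$. Eliminating its classes in an optimal order for $H$ proves (a).

Consider a $(C,\ell)$-greedy ordering. As long as some edge of $H^L$ has not been created, $\varphi_\ell\le1$, since eliminating the $L$ bottom nodes of this edge adds a single edge. Suppose that no top node has been eliminated, and take a top node in the class of $u$. For each of its edges in $H^L$, it is adjacent to the other end or to a bottom node of that edge. Its fill is therefore at least $L^2\,\mathrm{fill}_H(u)>C$. Hence only bottom nodes are eliminated until all edges of $H^L$ exist. For $L=1$ all bottom nodes have fill one, and (c) follows.

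From this moment the remaining bottom nodes are simplicial. A simplicial node $s$ stays simplicial under any elimination. Indeed, if a neighbor $v$ is eliminated, then $N[s]\subseteq N[v]$, so the new $N[s]$ is the complete set $N(v)$. The remaining bottom nodes thus have no influence on the edges between top nodes.

Among the top nodes, the members of a class always have equal closed neighborhoods. Once one of them is eliminated, the others are simplicial among the top nodes. Let $X\subseteq V(H)$ index the classes that have lost a node. It follows that the untouched classes induce $(H/X)^L$, and that all other remaining nodes can be eliminated without adding an edge, bottom nodes first.

After this we could eliminate the class of any $w\notin X$. Hence $\varphi_\ell\le L^2\,\mathrm{fill}_{H/X}(w)$. On the other hand, a node in the class of $u\notin X$ has fill at least $L^2\,\mathrm{fill}_{H/X}(u)$ and degree at least $\deg_{H/X}(u)$. So the order in which the classes are first touched is $(C,1)$-greedy for $H$, and its width is at most that of the given ordering.

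Both minfill-pd and minfill-pll eliminate all bottom nodes first. In the parent divorcing graph they are the only simplicial nodes. They also form the larger level, since all degrees in $H$ are at least three. Both methods continue with a run on $H^L$, to which the preceding argument applies. □

## 3 Triangulation heuristics on graphs of bounded treewidth

We prove the lower bound for a family of rules at once.

**Definition 6.** A node $v$ is *$C$-dominated* if some node $u$ satisfies both $\deg(u)<\deg(v)$ and $C\cdot\mathrm{fill}(u)<\mathrm{fill}(v)$.

Neither a minimum degree ordering nor a $(C,1)$-greedy ordering ever eliminates a $C$-dominated node. The same is true of any rule that minimizes a strictly increasing function of degree and fill.

### The rail graph

Fix an integer $C\ge1$ and put
$$\alpha=6C,\qquad \beta=\alpha^2+2\alpha,\qquad h=2\beta+5 .$$
The *points* are the elements of $\{1,\dots,h\}^2$. The *lines* are the $h$ rows and the $h$ columns of this square.

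**Definition 7.** For $T\ge2$, the graph $R_T$ has a *joint* $(p,t)$ for each point $p$ and $1\le t\le T-1$, and a *rung* $(\lambda,t)$ for each line $\lambda$ and $1\le t\le T$. The joints $(p,1),\dots,(p,T-1)$ form a path, the *rail* of $p$. In addition, $(p,t)$ is adjacent to $(\lambda,t)$ and $(\lambda,t+1)$ for both lines $\lambda$ through $p$.

The graph has fewer than $h(h+2)T$ nodes and maximum degree at most $2h$. List its nodes by increasing $t$, with rungs before joints and in the same order for each $t$. Adjacent nodes are then at most $h(h+2)$ positions apart. So the bandwidth, and hence the treewidth, is at most $h(h+2)$.

A good ordering sweeps through all rails together. We show that a greedy ordering works within the individual rails and postpones the rungs until it is too late.

Suppose that only joints have been eliminated. Regard a remaining joint $(p,t)$ as a cut between $t$ and $t+1$. The remaining joints of the rail of $p$ divide $\{1,\dots,T\}$ into intervals, which we call its *segments*. For such a segment $I$, let $Q(I)$ consist of the $2|I|$ rungs $(\lambda,t)$ with $p\in\lambda$ and $t\in I$, together with the at most two joints bounding $I$.

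By the description of $G/X$ in Section 2, every current edge lies within some $Q(I)$. The set $Q(I)$ is complete if $|I|\ge2$. If $|I|=1$, its only nonadjacent pair consists of its two rungs. Eliminating a joint merges the two segments next to it.

**Lemma 2.** *Suppose that only joints have been eliminated.*

*(a) Let $v$ be a joint between segments of lengths $x$ and $y$, and let $e\le2$ be the number of other joints bounding them. Then $\deg(v)=2(x+y)+e$ and $2xy\le\mathrm{fill}(v)\le11xy$.*

*(b) Let $v=(\lambda,t)$ be a rung. For $p\in\lambda$, let $x_p$ be the length of the segment $I_p$ of the rail of $p$ that contains $t$. Then*
$$\sum_{p\in\lambda}x_p\le\deg(v)\le4\sum_{p\in\lambda}x_p,\qquad \mathrm{fill}(v)\ge\sum_{\{p,p'\}\subseteq\lambda,\ p\ne p'}x_px_{p'} .$$

*Proof.* (a) Let $I,J$ be the two segments. Then $N(v)$ is the disjoint union of $Q(I)\setminus\{v\}$ and $Q(J)\setminus\{v\}$. This gives the degree, and also
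$$\mathrm{fill}(v)\le(2x+1)(2y+1)+2\le11xy .$$
A row and a column share only one point. So a row rung over one of the two segments is not adjacent to a column rung over the other, which gives $2xy$ nonadjacent pairs.

(b) All neighbors of $v$ lie in the sets $Q(I_p)$, and $|Q(I_p)|\le4x_p$. Let $\lambda_p$ be the other line through $p$. If $x_p\ge2$, let $A_p=\{(\lambda_p,s):s\in I_p\}$. If $x_p=1$, let $A_p$ consist of one joint bounding $I_p$. In both cases $A_p\subseteq N(v)$ and $|A_p|=x_p$.

The set $A_p$ can meet a set $Q(I)$ of the rail of $q$ only if $q\in\lambda_p$. The lines $\lambda_p$ are pairwise disjoint. Hence the sets $A_p$ are disjoint and no edge joins two of them. □

Thus a rung is expensive compared with a joint, unless neighboring segments have very different lengths. The next lemma excludes this possibility for every way of breaking ties.

**Lemma 3.** *Suppose that only joints have been eliminated, and that none was $C$-dominated at the time of its elimination. Then the lengths of any two adjacent segments differ by a factor of at most $\beta$.*

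*Proof.* We denote the length of a segment by the corresponding lowercase letter. Let $X,Y,Z$ be consecutive segments, in either direction. We first claim:
$$\text{if the next step merges } Y \text{ and } Z, \text{ then } z\le\alpha x. \tag{1}$$
Let $u$ separate $X$ from $Y$, and let $v$ separate $Y$ from $Z$. If $z>\alpha x$, Lemma 2(a) gives
$$\deg(v)\ge2(y+z)+1>2(x+y)+2\ge\deg(u)$$
and $\mathrm{fill}(v)\ge2yz>12Cxy>C\cdot\mathrm{fill}(u)$. So $v$ would be $C$-dominated. This proves (1).

Next, at every moment any three consecutive segments satisfy
$$y\le\alpha(x+z). \tag{2}$$
This is clear for $y=1$. Otherwise $Y$ arose by merging $Y_1$ and $Y_2$ at a moment when $X_0,Y_1,Y_2,Z_0$ were consecutive, with $X_0\subseteq X$ and $Z_0\subseteq Z$. Applying (1) in both directions gives $y_2\le\alpha x_0$ and $y_1\le\alpha z_0$, and (2) follows.

Finally, let $X,Y$ be adjacent with $y\ge2$. Just before $Y$ was created there were consecutive segments $X_0,Y_1,Y_2$ with $X_0\subseteq X$. By (1), $y_2\le\alpha x_0$. By (2), $y_1\le\alpha(x_0+y_2)\le(\alpha+\alpha^2)x_0$. Hence $y\le\beta x$. □

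**Theorem 1.** *For every integer $C\ge1$ there is an infinite family of graphs, with bandwidth and degree bounded in terms of $C$ alone, that has the following property. On a member with $n$ nodes, every ordering that never eliminates a $C$-dominated node has width greater than $n/(h+2)$, where $h$ depends only on $C$.*

*Proof.* Take $R_T$ and let $v=(\lambda,t)$ be the first rung to be eliminated. Let $x$ be the least of the numbers $x_p$ of Lemma 2(b) at that moment. Then
$$\deg(v)\ge hx,\qquad \mathrm{fill}(v)\ge\binom h2x^2 .$$
Suppose that $x<T$. Then a segment of length $x$ is bounded by a joint $u$. By Lemma 3, the segment on the other side of $u$ has length at most $\beta x$. Lemma 2(a) gives
$$\deg(u)\le(2\beta+4)x<hx,\qquad C\cdot\mathrm{fill}(u)\le11C\beta x^2<\binom h2x^2 .$$
The last inequality holds because $\binom h2>2\beta^2$ and $\beta\ge48C$. So $v$ is $C$-dominated, a contradiction. Hence $x=T$ and $\deg(v)\ge hT>n/(h+2)$. □

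In particular, there are sparsity patterns of constant bandwidth for which all minfill and minimum degree orderings give a Cholesky factor with $\Omega(n^2)$ structural nonzeros, while $O(n)$ suffice.

The same graphs defeat the minimum average fill rule used in [16], which minimizes $\mathrm{fill}(v)/\deg(v)$. In the notation of the proof, Lemma 2 shows that this ratio is at least $(h-1)x/8$ for the rung $v$ and less than $11x/2$ for the joint $u$. Since $h\ge101$, we again get $x=T$.

### Consequences for BN2O networks

**Theorem 2.** *Fix integers $C,\ell\ge1$. There is an infinite family of BN2O graphs of bounded degree, with two parents for each bottom node, whose BROD graphs have bounded treewidth. A member with $n$ nodes has a triangulation of total table size $O(n)$, but each of the following has width $\Omega(n)$ and total table size $2^{\Omega(n)}$:*

- *every $(C,\ell)$-greedy ordering, including every run of minfill with or without a look-ahead of at most $\ell$ eliminations;*
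- *every ordering produced by minfill-pd or minfill-pll;*
- *if $C=\ell=1$, every minimum degree ordering.*

*All constants depend only on $C$ and $\ell$.*

*Proof.* Take $B_L(R_T)$ with $L=C\ell$. It has bounded degree and $\Theta(T)$ nodes. By Lemma 2, every node of $R_T$ has fill at least two. The treewidth bound and the first two items follow from Lemma 1 and Theorem 1.

If $L=1$, bottom nodes have degree two, and their elimination leaves the degrees of top nodes unchanged and at least three. So a minimum degree ordering removes the bottom level and then continues as a minimum degree ordering of $R_T$. □

Since the bound holds for every execution, it also holds for the best of any number of randomized restarts and for the combination of methods recommended in [15].

## 4 Networks with small parameters

For $C=\ell=1$, the treewidth bound in Theorem 2 is $101\cdot103$, which we have not tried to optimize. We now determine where the failure begins.

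### What minfill guarantees

The following lemma is a small extension of the known rule for almost simplicial nodes [2, 6].

**Lemma 4.** *If $tw(G)\le k$ and $\mathrm{fill}(v)\le2$, then $\deg(v)\le k+1$ and $tw(G/\{v\})\le k$.*

*Proof.* We may assume that $v$ is not isolated. Let $H$ be a triangulation of $G$ with cliques of size at most $k+1$. If $N_G(v)$ contains two disjoint nonadjacent pairs, their four nodes form a cycle in $G$, so one of the pairs is an edge of $H$. In all cases, therefore, some $u\in N_G(v)$ belongs to every pair in $N_G(v)$ that is nonadjacent in $H$.

The set $N_G[v]\setminus\{u\}$ is complete in $H$, so $\deg(v)\le k+1$. Moreover, $G/\{v\}$ is a subgraph of the minor of $H$ obtained by contracting $\{u,v\}$. □

**Theorem 3.** *If $tw(G)\le2$, every run on $G$ has width at most $tw(G)+1$. If $tw(G)=3$, some run has width at most four.*

*Proof.* If $tw(G)\le2$, some node has degree at most two and hence fill at most one. Lemma 4 applies to any node selected by minfill, and we use induction.

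Let $tw(G)\le3$. If the minimum fill is at most two, select any minimizer and use Lemma 4. Otherwise select the first node of an optimal ordering. Its degree is at most three, so its fill is three and is minimum. In both cases the remaining graph has treewidth at most three. □

We show that neither statement extends to the next value of the treewidth.

### Amplifiers

**Definition 8.** Let the nodes of a graph $S$ be divided into *inner nodes* and a nonempty set of *terminals*. We call $S$ a *$(\sigma,\tau)$-amplifier* if

1. the inner nodes can be eliminated in an order in which every step has fill at most $\sigma$, and
2. after their elimination, every terminal has fill at least $\tau$.

The amplifier is *strong* if the first condition holds for every order that always selects a node of least fill among the remaining inner nodes.

We will *attach* rooted graphs to $S$, identifying each root with a node of $S$. Suppose that no root is eliminated before the other nodes of the graphs attached at it. Then $S$ and the attached graphs evolve as they would separately. A node that currently lies in only one of these parts has the same fill as in that part. A root has at least the fill that it has in any part containing it.

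All our amplifiers come from bipartite multigraphs. For each node $a$ of such a multigraph $M$, take a tree with at least three leaves, the leaves being the edges at $a$. Identify the two leaves that represent the same edge, and declare these nodes terminals. We call the result an *expansion* of $M$.

Eliminating the inner nodes of an expansion leaves the line graph of $M$. Since $M$ has no triangles, a terminal representing one of $m$ parallel edges between $a$ and $b$ then has fill
$$(\deg_M(a)-m)(\deg_M(b)-m). \tag{3}$$

The *comb* of a sequence $(m_1,\dots,m_r)$ of positive integers, $r\ge3$, is the following tree. Take a path $z_1,\dots,z_r$ and join $z_j$ to the root of a full binary tree with $m_j$ leaves, which is a single leaf if $m_j=1$. Then suppress the nodes $z_1$ and $z_r$, which have degree two. All inner nodes of a comb have degree three.

### Treewidth three

**Lemma 5.** *Let $B$ have a run of peak at least $\sigma\ge1$, and root $B$ at the last node of this run. Let $G$ be obtained from a $(\sigma,\tau)$-amplifier $S$ by attaching a copy of $B$ at every node. Then $G$ has a run of peak at least $\tau$.*

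*Proof.* Let $\theta\ge\sigma$ be the peak of the run on $B$. Split the run, without its last node, into $\pi_1$ and $\pi_2$, where $\pi_2$ starts with the first step of fill $\theta$.

First execute $\pi_1$ in all copies, always advancing a copy whose next step has the least fill. Every node of $G$ lies in a copy, and its fill is at least that of the next step in this copy. So these steps have minimum fill in $G$. Afterwards, every node has fill at least $\theta$ within its own copy.

Now take the inner nodes of $S$ in the order of Definition 8. For each of them, execute $\pi_2$ in its copy and then eliminate the node itself. Each of these steps has fill at most $\theta$, and the steps of $\pi_2$ are minimum within their copy. All nodes in the other remaining copies have fill at least $\theta$. So these steps are also permitted by minfill.

Complete the run arbitrarily. The first terminal to be eliminated has fill at least $\tau$. □

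**Theorem 4.** *For infinitely many $n$ there is a BN2O graph with $n$ nodes whose BROD graph has treewidth at most three and admits a run of width at least $n^{1/2}/(\log n)^{O(1)}$.*

*Proof.* In the expansions we use the comb of $(1,\dots,1)$ with $r$ leaves, with each edge between two inner nodes subdivided once. Eliminate $z_2,\dots,z_{r-1}$ first, with fill at most three each. Then eliminate the subdividing nodes from left to right. The neighborhood of the node between $z_j$ and $z_{j+1}$ consists at that time of two complete sets, of sizes $j$ and $2$. So every step has fill at most $\max\{3,2r-4\}$.

*First amplifier.* Expand $K_{3,t}$, $t\ge3$, listing the $t$ neighbors in the same order in the three long combs. By (3), this is a $(\max\{3,2t-4\},\,2t-2)$-amplifier.

Up to subdivision and suppression, it consists of three paths with $t$ nodes and, for each position, one node adjacent to the three path nodes at that position. Eliminate these extra nodes and then the path nodes position by position. This ordering has width three.

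*Second amplifier.* Expand a cycle of length four in which each edge has multiplicity $b\ge2$. Each comb lists the edges to one neighbor in its first half and those to the other in its second half. Number each group of parallel edges from the middle outward in both of its combs. By (3), this is a $(4b-4,\,b^2)$-amplifier, and it has fewer than $20b$ nodes.

Up to subdivision and suppression, it is a cycle in which four edges have been replaced by ladders, each attached at the ends of its first crossbar. It arises from a cycle by duplicating and subdividing edges, so its treewidth is two.

Start with $K_{3,3}$, which has treewidth three and whose runs have peak at least three. Apply Lemma 5 with the first amplifier for $t=3,4,\dots,15$. We obtain a fixed graph with a run of peak at least $28$.

Put $b_i=2^{2+2^i}$, so that $4b_0-4=28$ and $4b_{i+1}=b_i^2$. Apply Lemma 5 with the second amplifier for $b=b_0,\dots,b_r$. The resulting graph $H$ has treewidth at most three. It has a run of peak at least $b_r^2$, and hence of width at least $b_r$. Its number of nodes is at most a constant times
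$$\prod_{i=0}^r20b_i\le80^{r+1}b_r^2=b_r^2(\log b_r)^{O(1)} .$$
Every node of $H$ lies in an induced $K_{3,3}$, so it has fill at least three. By Lemma 1(a) and (c), $B_1(H)$ has the required properties. It has at most four times as many nodes as $H$. □

### Treewidth four

Call a rooted graph $B$ a *$\tau$-lock* if the following holds. Whenever $B$ is attached to another graph, every run on the result contains a step of fill at least $\tau$ no later than the elimination of the root. The graph $K_{4,4}$ has treewidth four and is a $6$-lock, because the first of its nodes to be eliminated has four pairwise nonadjacent neighbors.

**Lemma 6.** *Let $B$ be a $\theta$-lock, and let $S$ be a strong $(\sigma,\tau)$-amplifier with $\sigma<\theta$. Attach a copy of $B$ at each terminal of $S$. The resulting graph, rooted at any terminal, is a $\tau$-lock.*

*Proof.* Attach it to another graph, and consider the first step of a run that has fill at least $\theta$. This step exists, and no terminal is eliminated before it, because each terminal is the root of a $\theta$-lock.

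Up to that step, inner nodes have the same fill as in $S$. Those eliminated had the least fill among the inner nodes. If an inner node remained, then, since $S$ is strong, some inner node would have fill at most $\sigma<\theta$. This contradicts the choice made by minfill.

So all inner nodes precede all terminals. The first terminal to be eliminated therefore has fill at least $\tau$. □

**Theorem 5.** *For infinitely many $n$ there is a BN2O graph with $n$ nodes whose BROD graph has treewidth at most four and on which every run has width at least $n^{1/4}/(\log n)^{O(1)}$.*

*Proof.* *First amplifier.* Regard a $4\times t$ matrix of positive integers, $t\ge4$, as the matrix of edge multiplicities of a bipartite multigraph. Expand it using the combs of its rows and columns. For each entry, use two isomorphic binary trees and identify corresponding leaves.

This graph has treewidth at most four. Restore the suppressed nodes. The two binary trees of an entry, with their connections to the paths, arise from a single edge by subdividing and duplicating, so we may replace them by that edge. There remain four row paths and $t$ column paths. Eliminate each column path from one end to the other, and then the row paths position by position. No degree exceeds four.

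Let $v$ be an inner node of a comb whose three branches contain $x,y,z$ leaves. Suppose that only inner nodes have been eliminated. Then the neighbors of $v$ in each branch form a complete set, no larger than the number of leaves of that branch. Hence, whatever the order,
$$\mathrm{fill}(v)\le xy+yz+zx\le(x+y+z)^2/3 .$$
Together with (3), this gives the strong amplifiers of Table 2. In each line, $\sigma$ is smaller than $\tau$ in the preceding line, and the first $\sigma$ is smaller than $6$. Starting with $K_{4,4}$, Lemma 6 yields an $81$-lock.

**Table 2.** Strong $(\sigma,\tau)$-amplifiers of treewidth at most four.

| Matrix | Worst $(x,y,z)$, or bound used | $\sigma$ | $\tau$ |
|---|---|---|---|
| $4\times4$, all entries 1 | $(1,1,2)$ | 5 | 9 |
| $4\times5$, all entries 1 | $(2,1,2)$ | 8 | 12 |
| $4\times4$, checkerboard of 1 and 2 | $(2,1,3)$ | 11 | 16 |
| $4\times7$, all entries 1 | $(3,1,3)$ | 15 | 18 |
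| $4\times4$, diagonal 1, other entries 2 | $\lfloor7^2/3\rfloor$ | 16 | 25 |
| $4\times4$, all entries 2 | $\lfloor8^2/3\rfloor$ | 21 | 36 |
| $4\times4$, checkerboard of 2 and 3 | $\lfloor10^2/3\rfloor$ | 33 | 49 |
| $4\times4$, all entries 3 | $12^2/3$ | 48 | 81 |

*Second amplifier.* Let $c\ge1$ and $y\ge4c$, and give each edge of $K_{4,4}$ multiplicity $cy$. Expand it using trees with a center, $4c$ children of the center, and $y$ leaves at each child. For each edge of $K_{4,4}$, pair $c$ children on one side with $c$ children on the other, and let paired children share their leaves. The result arises from $K_{4,4}$ by duplicating and subdividing edges, so it has treewidth at most four.

Until the first child is eliminated, each remaining center has fill $\binom{4c}2$, and each child has fill at least $\binom{y+1}2$, which is larger. So a least-fill order of the inner nodes begins with all centers. Afterwards, the neighborhood of a child consists of its $y$ leaves and a complete set of at most $(4c-1)y$ nodes. Its fill is at most
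$$(4c-1)y^2+\binom y2<4cy^2 .$$
By (3), we have a strong $(4cy^2-1,\,9c^2y^2)$-amplifier.

Use $(c,y)=(1,4),(1,6),(1,9)$ in turn. This raises the lock from $81$ to $144$, $324$ and $729$. From then on take $y=4c$, which gives a strong $(64c^3-1,\,144c^4)$-amplifier with at most $128c^2$ nodes. Put $c_0=2$ and $c_{i+1}=\lceil c_i^{4/3}\rceil$. Then $64c_0^3\le729$. Also $c_{i+1}\le1.3\,c_i^{4/3}$, so $64c_{i+1}^3\le144c_i^4$. Thus Lemma 6 applies for $c=c_0,\dots,c_r$.

The resulting graph $H$ has treewidth at most four. All its runs have peak at least $144c_r^4$, and hence width at least $c_r^2$. Since $c_{r-j}\le c_r^{(3/4)^j}$ and $r=O(\log\log c_r)$, its number of nodes is at most a constant times
$$\prod_{i=0}^r128c_i^2\le128^{r+1}c_r^8=c_r^8(\log c_r)^{O(1)} .$$
The graph $H$ has no triangles and has minimum degree at least three, so every node has fill at least three. By Lemma 1(a) and (c), $B_1(H)$ has the required properties. It has at most five times as many nodes as $H$. □

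### A small level

If the smaller level has $k$ nodes, eliminating the larger level first gives width at most $k$ [15]. The next theorem determines how much minfill can lose against this bound.

**Theorem 6.** *If one level of a BN2O graph has $k\ge1$ nodes, every run on its BROD graph has width less than $k^2+k$. For every $k=3r+1$ with $r\ge4$, there is a BN2O graph whose smaller level has $k$ nodes and on which every run has width at least $(k-1)^2/18$.*

*Proof.* Let the levels be $U$ and $W$, with $|U|=k$. Call a remaining node of $W$ *fresh* if none of its original neighbors has been eliminated. A fresh node has only its original neighbors. So its degree is at most $k$, its fill is at most $\binom k2$, and it has no neighbor in $W$.

Suppose that $u\in U$ is eliminated while it has $j\ge1$ fresh neighbors. Then $\binom j2\le\mathrm{fill}(u)\le\binom k2$, so $j\le k$. Hence the set $W'$ of nodes of $W$ that cease to be fresh before their own elimination has at most $k^2$ elements. When a node that is not fresh is eliminated, it lies in $U\cup W'$ together with all its neighbors. This proves the upper bound.

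For the lower bound, let $W$ be the set of cells of an $r\times r$ square. Let $U$ consist of the $2r$ rows and columns, each adjacent to its cells, and of $r+1$ further nodes adjacent to all cells. Suppose that only rows and columns have been eliminated. Then a remaining row or column has fill $\binom r2$. A cell has fill at least $\binom{r+1}2$, and each of the further nodes has fill at least $r^2(r-1)^2/2$.

So every run begins with all rows and columns. The cells then induce the Cartesian product of two copies of $K_r$, whose treewidth is $(r^2+r)/2-1$ for $r\ge3$ [12]. The rest of the run has width at least $r^2/2=(k-1)^2/18$. □

## 5 Conclusions

The rank-one decomposition preserves the existence of a small junction tree, but minfill may fail to find one. On BN2O networks of bounded degree and treewidth, it can create a table over a constant fraction of all variables. Restarts, a fixed look-ahead and the other modifications considered here do not prevent this. A bound on its width in terms of treewidth alone holds for all runs exactly up to treewidth two, and for the best run exactly up to treewidth three. Eliminating the larger level first does have a provable advantage: it reduces the worst-case width from $\Theta(k^2)$ to $k$.

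These are worst-case results, and they are consistent with the good behavior observed on random networks in [15]. They do not cover methods that afterwards remove edges from the triangulation or search for separators. We do not know whether the exponents $1/2$ and $1/4$ are optimal, nor the least treewidth at which minfill can be forced to create a clique of linear size.
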